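# Network formation with covariates: a sharp computational threshold for the externality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equilibrium of Mele's (2017) network formation game is a directed exponential random graph model (ERGM) with direct utilities $u_{ij}$, reciprocity $m$ and an indirect-link externality $\beta$. We ask when it can be simulated, and its normalizing constant approximated, if the $u_{ij}$ are bounded but vary arbitrarily across pairs. For $\beta\le0$ we find an explicit threshold $-\lambda_c(m)$, with $\lambda_c(0)=4$. Above it, both tasks take polynomial time. Below it, unless NP = RP, no polynomial-time algorithm can sample, or estimate the log-constant within $n^{2-\varepsilon}$. For symmetric utilities we give polynomial-time algorithms at every $\beta>0$. Hence, for bounded symmetric utilities and $m\le\log4$, the only computational transition is at $\beta=-2(1+e^{m/2})$.

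## 1 Large networks with covariates

In Mele (2017), a directed network $g$ on $n$ players has equilibrium probability $\pi(g)=e^{Q(g)}/Z$. With constant reciprocity and externality, the potential is

$$Q(g)=\sum_{i\ne j}u_{ij}g_{ij}+m\sum_{i<j}g_{ij}g_{ji}+\frac{\beta}{n}\sum_{i,j,k\text{ distinct}}g_{ij}g_{jk}.\tag{1}$$

The direct utility $u_{ij}$ depends on the covariates of the pair. Appendix D of that paper takes it to be constant, and then studies the model without reciprocity. It computes the limit of $\psi_n=n^{-2}\log Z$ (Theorem 10) and shows that a strongly negative $\beta$ destroys the Erdős–Rényi limit (Theorem 14). It also finds a V-shaped region of positive $\beta$ where local samplers are exponentially slow (Proposition 3), and recommends steps of order $n$ as the remedy.

We restore the covariates and ask how far any sampler, or any approximation of $\psi_n$, can go. The parameters $m,\beta$ are fixed rationals, and the input is a rational matrix $u$. A class of inputs is *tractable* if randomized algorithms, polynomial in the input size and $1/\varepsilon$, can sample within total variation $\varepsilon$ of $\pi$ and estimate $\log Z$ within $\varepsilon$ with probability $3/4$. Define

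$$\lambda_c(m)=\begin{cases}2(1+e^{m/2})&\text{if }m\le\log4,\\ 8(1-e^{-m})&\text{if }m\ge\log4.\end{cases}$$

**THEOREM 1** *(Computational threshold).*

1. *If $\beta>0$, then for every fixed $M$ the class of symmetric $u$ with $|u_{ij}|\le M$ is tractable.*
2. *If $-\lambda_c(m)<\beta\le0$, then for every fixed $M$ the class of all $u$ with $|u_{ij}|\le M$ is tractable.*
3. *If $\beta<-\lambda_c(m)$, there is a set of at most five rationals such that, for inputs with entries in this set and unless NP = RP, no randomized polynomial-time algorithm does either of the following:*

   (a) *estimate $\log Z$ within $n^{2-\varepsilon}$, for some fixed $\varepsilon>0$;*

   (b) *sample within total variation $1/2$ of $\pi$.*

   *If $m\le\log4$, symmetric matrices with three values suffice.*

Symmetric utilities include the usual homophily terms, such as distances and same-type indicators. For such utilities, the slow mixing in the V-shaped region can always be overcome by another algorithm. Below $-\lambda_c(m)$ the difficulty belongs to the model itself. There we also show, with no complexity assumption, that even steps of size $cn^2$ can need time $e^{cn^2}$ (Theorem 4). These lower bounds concern worst-case dyadic covariates.

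The closest earlier hardness result is that of Bannister et al. (2014). They use heterogeneous edge weights and a triangle weight that grows polynomially with $n$. In (1) the utilities are bounded and each two-path has weight $\beta/n$. Sharp thresholds obtained from two-phase gadgets go back to Sly (2010), and Galanis et al. (2024) prove one for Ising models with spectral constraints. Those reductions choose the interaction matrix. Here it is fixed by the model, so the instance must be encoded in the external fields alone.

For positive externalities, Bhamidi et al. (2011) and Bresler et al. (2024) study sampling from undirected ERGMs without covariates. The ferromagnetic Ising algorithm of Jerrum and Sinclair (1993) needs fields of one sign. Covariates produce both signs, which on general graphs is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). The algorithm of Koehler et al. (2022) allows any fields, but is exponential in the number of interaction eigenvalues above 1. For $m=0$ and $\beta>4$, model (1) has order $n$ such eigenvalues. Mele and Zhu (2023) allow covariates and approximate $\log Z$ within $o(n^2)$ by a variational problem. Part 1 achieves error $\varepsilon$ at every $\beta>0$.

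The main contributions are parts 1 and 3. Part 2 shows that part 3 is sharp, and is proved by adapting an existing method.

Throughout, constants may depend on $m,\beta,M$. We take $n$ large, since small inputs can be enumerated. Real quantities are computed to polynomially many bits.

## 2 A crash course on approximate counting

### 2.1 Markov chains

A heat-bath chain with stationary law $\nu$ and spectral gap $\gamma$ is within $\varepsilon$ of $\nu$ after $\gamma^{-1}\log(1/(\varepsilon\min\nu))$ steps. In the other direction, suppose $\nu(\mathcal A)\le1/2$ and a chain can leave $\mathcal A$ only by entering $\mathcal B$. Then its mixing time is at least $\nu(\mathcal A)/(4\nu(\mathcal B))$. See Levin and Peres (2017), Chapters 7 and 12.

We also use *annealing*. If $|f|\le B$ and we can sample from $\nu_\theta\propto\nu_0e^{\theta f}$ for $\theta\in[0,1]$, then we can estimate $E_{\nu_0}e^f$ to relative error $\varepsilon$ with $\mathrm{poly}(B,1/\varepsilon)$ samples. Indeed, it is a product of $\lceil B\rceil$ expectations of variables in $[1/e,e]$.

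The next result turns rough estimates into accurate ones.

**THEOREM 2** *(Sinclair and Jerrum, 1989). Let $\Gamma$ be finite, and give each $s\in\Gamma^n$ an efficiently computable positive weight. For a prefix $v$, let $Z_v$ be the total weight of its extensions. Suppose a subroutine estimates any $Z_v$ within a factor $\rho$, with probability $3/4$. Then $\mathrm{poly}(n,|\Gamma|,\rho,1/\varepsilon)$ steps and calls suffice to sample from the normalized weights within $\varepsilon$, and to estimate their sum to relative error $\varepsilon$.*

We recall why it holds in this weighted form. Amplify the success probability, and store each estimate when it is first computed. Run the lazy walk on the prefix tree in which the edge above $v$ has the estimate of $Z_v$ as its weight, with exact weights at the leaves. The subtree at $v$ has volume at most $2n\rho^2$ times that weight, so the conductance is $\Omega(1/(n\rho^2))$. The root and the set of leaves have stationary mass at least of that order, and the leaves appear in the right proportions. Counting then reduces to estimating successive marginals.

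### 2.2 Supermodular functions

A function on a lattice is *supermodular* if $F(s\vee s')+F(s\wedge s')\ge F(s)+F(s')$. For smooth $F$ on a box, this means $\partial_i\partial_jF\ge0$ for $i\ne j$. A law proportional to $e^F$ on a finite grid, with $F$ supermodular, is *associated*: increasing functions have nonnegative covariance (Fortuin et al., 1971). We include short proofs of two other known facts.

**LEMMA 1** *(Christofides and Vaggelatou, 2004). Let $\nu$ be an associated law on a finite grid, and let $\nu^\otimes$ be the product of its marginals. Then $E_\nu G\ge E_{\nu^\otimes}G$ for every supermodular $G$.*

**Proof.** Write $G(s)=G(\min,s_{-1})+\sum_a\mathbf 1\{s_1>a\}\Delta_a(s_{-1})$, where $\Delta_a$ is the increment of $G$ when $s_1$ moves from $a$ to the next grid point. Each $\Delta_a$ is increasing. By association, replacing $s_1$ with an independent copy cannot increase $EG$. Average over that copy and repeat with the other coordinates. ■

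**LEMMA 2** *(After Lovász, 1983). Let $G$ be supermodular on the down-sets of a $d$-element poset, with $|G|\le B$ and $B\ge1$. Given values of $G$ accurate to $1/(100d)$, one can compute $\max G$ within 1 in time $\mathrm{poly}(d,B)$.*

**Proof.** Let $z$ lie in the convex hull of the indicators of down-sets. Sort its coordinates in decreasing order, breaking ties consistently with the poset. This gives down-sets $I_0\subset\dots\subset I_d$. Assign the value $\gamma_k=G(I_k)-G(I_{k-1})$ to the $k$-th element.

Supermodularity gives $G(I)\le G(\emptyset)+\gamma\cdot\mathbf 1_I$ for every down-set $I$. Also, $G(\emptyset)+\gamma\cdot z$ is a convex combination of the $G(I_k)$. For a maximizer $I^*$, therefore,

$$\max G-\max_kG(I_k)\le\gamma\cdot(\mathbf 1_{I^*}-z).$$

Run projected gradient ascent with the approximate vectors $\gamma$. The standard regret bound shows that the right side, averaged over $J$ steps, is at most $O(dB/\sqrt J)+1/50$. Output the largest value seen. ■

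## 3 The directed ERGM in dyad coordinates

For a dyad $e=\{i,j\}$ with $i<j$, put

$$x_e=g_{ij}+g_{ji}-1,\qquad y_e=g_{ij}-g_{ji},\qquad b_e=\mathbf e_i-\mathbf e_j\in\mathbb R^n.$$

The four states of $X_e=(x_e,y_e)$ are $(\pm1,0)$ and $(0,\pm1)$. The matrix $\sum_eb_eb_e^\top$ has norm $n$. Define

$$S=\sum_ex_e(\mathbf e_i+\mathbf e_j),\qquad T=\sum_ey_eb_e.$$

The out-degree and in-degree of player $j$ are $(n-1+S_j\pm T_j)/2$. The last sum in (1) is the sum of their products minus $\sum_e(x_e^2+x_e)$. Hence

$$Q=Q_0+\sum_e\Big(w_ex_e+t_ey_e+\frac{m_n}{2}x_e^2\Big)+\frac{\beta}{4n}\big(|S|^2-|T|^2\big),\tag{2}$$

where $Q_0=\frac12\sum_{i\ne j}u_{ij}+\beta(n-1)^2/4$ and

$$w_e=\frac{u_{ij}+u_{ji}+m}{2}+\beta\,\frac{n-2}{n},\qquad t_e=\frac{u_{ij}-u_{ji}}{2},\qquad m_n=m-\frac{2\beta}{n}.$$

Write $E_e$ and $\mathrm{Var}_e$ for the mean and variance given all dyads other than $e$. The next lemma uses the Bochner method of Boudou et al. (2006). Its key step is a version for dyads of the two-spin estimate in Wang (2026). See Guo et al. (2026) for a related one-sided spectral criterion.

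**LEMMA 3** *Let $\nu\propto\nu_0\exp\{(\theta_1|S|^2+\theta_2|T|^2)/(2n)\}$, where $\nu_0$ has independent dyads and full support, and $\theta_1\le0$. Suppose that $\mathrm{Var}_e(y_e)\le V$ always. Then, for $n\ge C$ and every $f$,*

$$\mathcal E(f)\equiv\sum_eE\,\mathrm{Var}_ef\ \ge\ \big(1-\max(\theta_2,0)V-C/n\big)\,\mathrm{Var}f,$$

*where $C$ depends only on a bound for $|\theta_1|$ and $|\theta_2|$.*

**Proof.** Write the exponent as $\frac12\sum_{e,e'}X_e^\top J_{ee'}X_{e'}$. The $2\times2$ blocks $J_{ee'}$ are $O(1/n)$ and vanish for disjoint dyads. Let $D_e=I-E_e$, an orthogonal projection, and let $\xi_e=E_e[X_eD_ef]\in\mathbb R^2$. We claim that for $e\ne e'$, with $\epsilon=\|J_{ee'}\|$,

$$\langle D_ef,D_{e'}f\rangle\ge-E[\xi_e^\top J_{ee'}\xi_{e'}]-C\epsilon^2\big(\|D_ef\|^2+\|D_{e'}f\|^2\big).\tag{3}$$

It suffices to prove this conditionally on the other dyads. The law of $(X_e,X_{e'})$ then has density proportional to $\exp(X_e^\top J_{ee'}X_{e'})=1+O(\epsilon)$ with respect to a product law $q$. Take the orthogonal decomposition under $q$,

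$$f=f_0+f_1(X_e)+f_2(X_{e'})+f_{12},$$

in which $f_1,f_2$ have mean zero and $f_{12}$ has mean zero in each variable. Set $N^2=\|f_1\|^2+\|f_2\|^2+\|f_{12}\|^2$, $c_1=E_q[f_1X_e]$ and $c_2=E_q[f_2X_{e'}]$.

The density bound gives $\|E_ef_1\|=O(\epsilon\|f_1\|)$ and $\|E_ef_{12}\|=O(\epsilon\|f_{12}\|)$, and likewise for $e'$. Since $D_ef=D_e(f_1+f_{12})$, the terms of $\langle D_ef,D_{e'}f\rangle$ that involve $f_{12}$ add up to $\|f_{12}\|^2+O(\epsilon N\|f_{12}\|)$. For the remaining term, use $\langle E_ef_1,f_2\rangle=\langle f_1,E_{e'}f_2\rangle=\langle f_1,f_2\rangle$ and expand the density:

$$\langle D_ef_1,D_{e'}f_2\rangle=-\langle f_1,f_2\rangle+O(\epsilon^2N^2)=-c_1^\top J_{ee'}c_2+O(\epsilon^2N^2).$$

Moreover, $\xi_e-c_1$ and $\xi_{e'}-c_2$ have $L^2$ norm $O(\epsilon N+\|f_{12}\|)$. Therefore

$$\langle D_ef,D_{e'}f\rangle+E[\xi_e^\top J_{ee'}\xi_{e'}]\ge\|f_{12}\|^2-C\epsilon N\|f_{12}\|-C\epsilon^2N^2\ge-C'\epsilon^2N^2.$$

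For small $\epsilon$ we have $N^2\le2(\|D_ef\|^2+\|D_{e'}f\|^2)$, and (3) follows.

Next, Cauchy–Schwarz gives $|\xi_e|^2\le\mathrm{Var}_ef$ and $\xi_{e,2}^2\le V\,\mathrm{Var}_ef$. Since $\theta_1\le0$,

$$\sum_{e,e'}\xi_e^\top J_{ee'}\xi_{e'}\le\frac{\max(\theta_2,0)}{n}\Big|\sum_e\xi_{e,2}b_e\Big|^2\le\max(\theta_2,0)\,V\sum_e\mathrm{Var}_ef.$$

The diagonal blocks contribute $O(\mathcal E(f)/n)$ in expectation, and $\sum_{e'}\|J_{ee'}\|^2=O(1/n)$. Summing (3), we obtain

$$\Big\|\sum_eD_ef\Big\|^2\ge\big(1-\max(\theta_2,0)V-C/n\big)\,\mathcal E(f).$$

Applied to eigenfunctions, this bounds every nonzero eigenvalue of $\sum_eD_e$ from below. The kernel of that operator consists of the constants, so the lemma follows. ■

**Proof of Theorem 1, part 2.** Let $\kappa=e^{m/2}$. By (1), the conditional law of a dyad under $\pi$ is proportional to $\exp(wx+ty+mx^2/2)$ for some $w,t$. With $k=\kappa\cosh w\ge\kappa$,

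$$\mathrm{Var}_e(y_e)=\frac{1+k\cosh t}{(k+\cosh t)^2}.\tag{4}$$

For $k\le2$, the maximum over $t$ is $1/(1+k)$, attained at $t=0$. For $k\ge2$, it is $k^2/(4(k^2-1))$, attained at $\cosh t=k-2/k$. This maximum decreases in $k$, so the largest value of (4) is $V=2/\lambda_c(m)$.

Apply Lemma 3 to (2) with $\theta_1=\beta/2$ and $\theta_2=-\beta/2$. The constant is $1-|\beta|/\lambda_c(m)-C/n$. Thus the chain that resamples a random dyad has spectral gap $\Omega(n^{-2})$, uniformly over externalities in $[\beta,0]$. Since $\log(1/\min\pi)=O(n^2)$, it is a polynomial-time sampler. Annealing from $\beta=0$, where $Z$ factorizes, estimates $Z$. ■

## 4 Strong negative externalities

Let $\lambda=-\beta>\lambda_c(m)$, so that $V>2/\lambda$. We use utilities of the form

$$u_{ij}=\lambda-\frac m2+\bar w_e+t_e,\qquad u_{ji}=\lambda-\frac m2+\bar w_e-t_e\qquad(i<j).\tag{5}$$

They are drawn independently across dyads. With probability $p_e$, dyad $e$ is *active* and $(\bar w_e,t_e)=(0,\pm t_*)$. Otherwise it is *stiff* and $(\bar w_e,t_e)=(\pm W,0)$. All signs are fair. So $u$ takes at most five values, and if $t_*=0$ it is symmetric with three values.

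Let $\Lambda(t)=\log(2\cosh t+2\kappa)$, whose second derivative is (4) with $k=\kappa$. Define

$$A(r)=\frac{\Lambda(t_*+r)+\Lambda(t_*-r)}{2}-\Lambda(t_*),\qquad B(r)=\log\frac{\cosh r+\kappa\cosh W}{1+\kappa\cosh W},$$

$$U_p(r)=pA(r)+(1-p)B(r)-r^2/\lambda.$$

The functions $A$ and $B$ are even, convex and analytic, and lie between $0$ and $|r|$. We will see that $U_p$ acts as a pair potential between players. The next lemma provides an attractive potential, a narrow multiple well, and two potentials that are repulsive across the whole width of that well.

**LEMMA 4** *There are rationals $t_*$, $W$ and $p_1,p_2\in(0,1)$, with $t_*=0$ if $m\le\log4$, such that:*

1. *$U_0(r)\le-r^2/(2\lambda)$ for all $r$;*
2. *the largest global maximizer $d$ of $U_{p_1}$ lies in $(0,\lambda)$;*
3. *$U_{p_2}$ and $U_1$ are convex on $[-2d,2d]$, and $U_1(2d)>U_{p_2}(2d)>0$.*

**Proof.** First let $t_*$ maximize $\Lambda''$, so that $A''\le A''(0)=V$. Choose $p_2<1$ and $r_0\in(0,\lambda)$ with $p_2A''>2/\lambda$ on $[-2r_0,2r_0]$.

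The ratio $2A(r)/r^2$ is a weighted average of $A''$ over $[0,|r|]$. It is below $V$ for $r\ne0$ and tends to zero at infinity. So its supremum $V'$ over $|r|\ge r_0$ is below $V$, and we can choose $p_1$ with

$$p_1V'<2/\lambda<p_1A''(0).$$

A small change in $t_*$ changes $A''$ uniformly little and preserves these strict inequalities. We may therefore take $t_*$ rational.

Since $B(r)\le\min\{|r|,(\cosh r-1)/(1+\kappa\cosh W)\}$, a large $W$ gives

$$\sup_{r\ne0}2B(r)/r^2<\min\{1/\lambda,\ 2/\lambda-p_1V'\}.$$

Part 1 follows. Also, $U_{p_1}$ is positive for small $r\ne0$ and negative for $|r|\ge r_0$, so $0<d<r_0$. Finally, $U_{p_2}$ and $U_1$ are strictly convex on $[-2r_0,2r_0]$, and $A(2d)>(2d)^2/\lambda>B(2d)$. This gives part 3. ■

Now let $z(g)=\lambda T/(2n)$ be the rescaled vector of out-degrees minus in-degrees, and set

$$\Phi(z)=\sum_eU_{p_e}(b_e\cdot z),\qquad\Phi^*=\max_{z\in[-\lambda,\lambda]^n}\Phi(z).$$

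Let $\Lambda_e(r)=\log(2\cosh(t_e+r)+2\kappa\cosh\bar w_e)$. The constant $Q_1=Q_0+\sum_e\Lambda_e(0)$ is easily computed from $u$.

**LEMMA 5** *(Finite variational formula). For any probabilities $p_e$, with probability at least $0.95$ over $u$,*

$$|\log Z-Q_1-\Phi^*|\le n^{5/3}\qquad\text{and}\qquad\pi\big(\Phi(z(g))\le\Phi^*-\tau\big)\le e^{n^{5/3}-\tau}\quad\text{for all }\tau\ge0.$$

**Proof.** Replacing $w_e,m_n$ by $\bar w_e,m$ changes (2) by $O(n)$. For every $z\in\mathbb R^n$,

$$\frac{\lambda}{4n}|T|^2\ge\sum_e\Big[(b_e\cdot z)y_e-\frac{(b_e\cdot z)^2}{\lambda}\Big],\tag{6}$$

with equality at $z=z(g)$. Indeed, we may translate $z$ to have mean zero, and then the right side is $z\cdot T-n|z|^2/\lambda$.

Let $\widehat\Phi(z)=\sum_e[\Lambda_e(b_e\cdot z)-\Lambda_e(0)-(b_e\cdot z)^2/\lambda]$. Its mean over $u$ is $\Phi(z)$. Drop the nonpositive term $-\lambda|S|^2/(4n)$ from (2) and use equality in (6). This gives

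$$\sum_{g:\,z(g)=z}e^{Q(g)}\le\exp\{Q_1+\widehat\Phi(z)+O(n)\}.\tag{7}$$

For the lower bound, fix a maximizer $z^*$ of $\Phi$. It does not depend on the draw of $u$. Let $\nu$ have independent dyads, with weights $\exp\{\bar w_ex+(t_e+b_e\cdot z^*)y+mx^2/2\}$. By (6) and Jensen's inequality,

$$\log Z\ge Q_1+\widehat\Phi(z^*)-\frac{\lambda}{4n}E_\nu|S|^2-O(n).\tag{8}$$

When both $u$ and $g\sim\nu$ are random, the $x_e$ are independent with mean zero. By Markov's inequality, $E_\nu|S|^2\le100n^2$ with probability at least $0.99$.

Finally, $z(g)$ takes at most $(2n)^n$ values, all in $[-\lambda,\lambda]^n$. At each of these and at $z^*$, Hoeffding's inequality gives $|\widehat\Phi-\Phi|\le n^{8/5}$, except with probability $2e^{-cn^{6/5}}$. A union bound, together with (7) and (8), proves both claims. ■

**Proof of Theorem 1, part 3.** We reduce from the NP-complete question of whether the maximum cut $\mathrm{mc}(H)$ of a graph $H$ is at least $h$. By taking two disjoint copies, we may assume that some maximum cut is a bisection. Let $H$ have $k$ vertices, where $k$ is large and $h\le k^2/4$.

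Form one class of $\ell$ players for each vertex of $H$, and an anchor class of $\omega\ell$ players. Set

- $p_e=0$ within every class;
- $p_e=p_1$ between the anchor and the other classes;
- $p_e=1$ between classes that are adjacent in $H$;
- $p_e=p_2$ between the remaining pairs of classes.

For $\zeta\in[-2\lambda,2\lambda]^k$, define

$$\phi(\zeta)=\omega\sum_aU_{p_1}(\zeta_a)+\sum_{a<a'}U_{p_{aa'}}(\zeta_a-\zeta_{a'}).$$

The within-class terms of $\Phi$ are nonpositive, and vanish when $z$ is constant on classes. The other terms add up to $\ell^2E\phi(\zeta)$, where $\zeta_a=z_{i_a}-z_{i_0}$ for independent uniform representatives $i_0,\dots,i_k$ of the classes. Therefore

$$\max_{\zeta\in\{\pm d\}^k}\phi(\zeta)\le\Phi^*/\ell^2\le\max\phi.\tag{9}$$

Let $U^*=U_{p_1}(d)$ and $\delta_a=\max(|\zeta_a|-d,0)$. The function $U_{p_1}$ is analytic and $d$ is its largest maximizer. So there are $c>0$ and an integer $q\ge2$ with $U_{p_1}(\zeta_a)\le U^*-c\delta_a^q$.

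Clipping all coordinates to $[-d,d]$ changes the second sum in $\phi$ by at most $Ck\sum_a\delta_a$. Choose $\omega=k^{3q}$. Then $Ck\delta-c\omega\delta^q$ is positive only when $\delta=O(k^{-3})$. Hence $\max\phi$ is at most $\omega kU^*+O(1/k)$ plus the maximum of the second sum over $[-d,d]^k$.

On that cube the second sum is convex, so it is maximized at a corner. At the corner whose positive coordinates form the set $I$, it equals

$$U_{p_2}(2d)\,|I|(k-|I|)+\Delta\,\mathrm{cut}_H(I),\qquad\Delta=U_1(2d)-U_{p_2}(2d)>0.$$

A bisecting maximum cut maximizes both terms. By (9),

$$\Phi^*/\ell^2=\omega kU^*+U_{p_2}(2d)\,k^2/4+\Delta\,\mathrm{mc}(H)+O(1/k).\tag{10}$$

Repeat the construction for a bipartite graph with two sides of size $k/2$ and $h$ edges. The two values of (10) differ by $\Delta(\mathrm{mc}(H)-h)+O(1/k)$. So estimates of $\Phi^*$ within $o(\ell^2)$ decide whether $\mathrm{mc}(H)\ge h$.

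Since $n=(\omega+k)\ell$, taking $\ell$ to be a large fixed power of $k$ makes $n^{2-\varepsilon}+n^{5/3}=o(\ell^2)$. By Lemma 5, an algorithm as in (a) gives such an estimate. An algorithm as in (b) returns, with probability at least $1/2-o(1)$, a network with $\Phi(z(g))\ge\Phi^*-2n^{5/3}$. Every network has $\Phi(z(g))\le\Phi^*$, so the best of a few samples gives an estimate too. In either case NP $\subseteq$ BPP, which implies NP = RP. ■

## 5 Positive externalities

The plan is to replace the network by one real variable per player. These variables form a ferromagnet in which all pairs interact with comparable strength. We first treat such ferromagnets in general.

### 5.1 Ferromagnets with comparable interactions

Gaussian observations were used to bound mean-field errors by Eldan (2020). Submodular optimization was applied to variational free energies by Weller and Jebara (2013). The point here is that one scalar observation preserves association and leaves the system almost independent. The mean-field error is then logarithmic, which is small enough for Theorem 2.

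**THEOREM 3** *Fix $0<c\le C$ and a compact interval $I$. Let $F$ be a smooth, efficiently computable function on $I^n$, with $|F|\le B$ and*

$$c\le\partial_i\partial_jF\le C\qquad\text{for all }i\ne j.$$

*Let $\Gamma\subset I$ have $N$ points, and let $Z_F=\sum_{s\in\Gamma^n}e^{F(s)}$. In randomized time $\mathrm{poly}(n,N,B,1/\varepsilon)$ one can sample within $\varepsilon$ of $e^F/Z_F$ and estimate $Z_F$ to relative error $\varepsilon$.*

Nothing is assumed about $\partial_i^2F$, so each coordinate may have several wells.

**Proof.** Write $\mathcal H$ for entropy. Let $\Psi$ be the maximum of $E_qF+\mathcal H(q)$ over product laws $q$ on $\Gamma^n$. We first show that

$$\Psi\le\log Z_F\le\Psi+\frac{C}{2c}+\frac12\log\big(1+cn^2|I|^2\big).\tag{11}$$

The first inequality is the Gibbs variational principle. For the second, draw $s$ from $e^F/Z_F$ and put $\Sigma=\sum_is_i$. Let $Y$ be $\Sigma$ plus an independent centered Gaussian of variance $1/c$. The law $\nu_Y$ of $s$ given $Y$ is proportional to $\exp\{F-c\Sigma^2/2+cY\Sigma\}$. This exponent is supermodular, so $\nu_Y$ is associated.

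The function $C\Sigma^2/2-F$ is also supermodular. Lemma 1 gives

$$E_{\nu_Y}F-E_{\nu_Y^\otimes}F\le\frac C2\big(E_{\nu_Y}\Sigma^2-E_{\nu_Y^\otimes}\Sigma^2\big)\le\frac C2\,\mathrm{Var}(\Sigma\mid Y).$$

We also have $\mathcal H(\nu_Y)\le\mathcal H(\nu_Y^\otimes)$ and $E\,\mathrm{Var}(\Sigma\mid Y)\le E(\Sigma-Y)^2=1/c$. Consequently

$$\log Z_F=E\big[E_{\nu_Y}F+\mathcal H(\nu_Y)\big]+\mathrm{MI}(s;Y)\le\Psi+\frac{C}{2c}+\mathrm{MI}(s;Y).$$

The mutual information $\mathrm{MI}(s;Y)$ of this Gaussian channel is at most $\frac12\log(1+c\,\mathrm{Var}\,\Sigma)$. This proves (11).

Next we compute $\Psi$. Let $\gamma_1<\dots<\gamma_N$ be the points of $\Gamma$, and describe $q$ by its tails $P_{i,a}=q(s_i\ge\gamma_a)$, with $P_{i,N+1}=0$. Rounding the tails down to multiples of $1/D$ changes the objective by $O(nN(B+\log D)/D)$. This is at most 1 for a polynomially large $D$.

Rounded laws correspond to the down-sets $\{(i,a,r):a\ge2,\ 1\le r\le DP_{i,a}\}$ of a disjoint union of $n$ grids. Union and intersection take the maximum and minimum of the tails, and hence of the quantile functions $f_i$. Both parts of the objective are supermodular on this lattice:

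- The energy is $E\,F(f_1(\upsilon_1),\dots,f_n(\upsilon_n))$ with independent uniform $\upsilon_i$, and $F$ is supermodular.
- The entropy is $\sum_{i,a}\eta(P_{i,a}-P_{i,a+1})$ with $\eta(p)=-p\log p$, and a concave function of a difference is supermodular.

Sampling from $q$ evaluates the energy to inverse-polynomial accuracy with high probability. So Lemma 2 computes $\Psi$ within 2, and by (11) we obtain $Z_F$ within a factor $O(n)$.

The hypotheses still hold after any coordinates are fixed. Theorem 2 therefore applies with $\rho=O(n)$. ■

### 5.2 Directed networks

For $\beta>0$, the term $|S|^2$ in (2) can be linearized by Gaussian variables, as Park and Newman (2004) do for the undirected two-star model. The term $-|T|^2$ has the wrong sign for this. It can contribute order $n$ to $\log Z$, so we must evaluate it. The formula below resembles those used to enumerate tournaments (McKay, 1990).

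**LEMMA 6** *Let $\nu_0$ have independent dyads and full support, with $\nu_0(y_e=1)=\nu_0(y_e=-1)=p_e/2$. Let $L=\sum_ep_eb_eb_e^\top$. Then, uniformly in $\nu_0$,*

$$\log E_{\nu_0}e^{-\beta|T|^2/(4n)}=-\frac12\log\det\Big(I+\frac{\beta}{2n}L\Big)+O(1).$$

**Proof.** For $\theta\in[0,\beta/2]$, work under $\nu_\theta\propto\nu_0e^{-\theta|T|^2/(2n)}$. By symmetry $ET=0$. By Lemma 3, $\mathrm{Var}f\le2\mathcal E(f)$.

Let $|v|\le2$. Since $\sum_e(v\cdot b_e)^2\le4n$, applying this inequality to $v\cdot T$ and then to its square gives

$$E(v\cdot T)^2=O(n),\qquad E(v\cdot T)^4=O(n^2).$$

The same bounds hold for $T^e=T-y_eb_e$.

Given the other dyads, the law of $y_e$ is its law under $\nu_0$ tilted by $\exp(h_ey-\theta y^2/n)$, where $h_e=-\theta\,b_e\cdot T^e/n$ is bounded. Thus

$$E_ey_e=p_eh_e+O(|h_e|^3+|h_e|/n),\qquad E_ey_e^2=p_e+O(h_e^2+1/n).$$

The moment bounds now give $Ey_e^2=p_e+O(1/n)$ and

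$$E[y_e\,v\cdot T^e]=-\frac{\theta p_e}{n}E[(b_e\cdot T^e)(v\cdot T^e)]+O(1/n).$$

In particular, the left side is $O(1)$ for every such $v$. So replacing $T^e$ by $T$ on the right costs only $O(1/n)$, and

$$E[y_e\,v\cdot T]=p_e\,v\cdot b_e-\frac{\theta p_e}{n}E[(b_e\cdot T)(v\cdot T)]+O(1/n).$$

Let $K=(I+\theta L/n)^{-1}$, which has norm at most 1. Take $v=Kb_e$ and sum over $e$:

$$E[T^\top KT]=\mathrm{tr}(KL)-\frac\theta nE[T^\top LKT]+O(n).$$

This says that $E|T|^2=\mathrm{tr}(KL)+O(n)$. Hence the $\theta$-derivatives of $\log E_{\nu_0}e^{-\theta|T|^2/(2n)}$ and of $-\frac12\log\det(I+\theta L/n)$ differ by $O(1)$. Integrate from $0$ to $\beta/2$. ■

**Proof of Theorem 1, part 1.** Since $u$ is symmetric, $t_e=0$. Let $\Gamma=\{\beta k/(2n):k\in\mathbb Z,\ |k|\le2n\}$. Let $\mu$ be the law on pairs $(s,g)$, with $s\in\Gamma^n$, given by the weights

$$\exp\Big\{\sum_{e=\{i,j\}}\Big[(w_e+s_i+s_j)x_e+\frac{m_n}{2}x_e^2\Big]-\frac n\beta|s|^2-\frac{\beta}{4n}|T|^2\Big\}.$$

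Call their sum $Z_\mu$. Completing the square shows that the total weight of $g$ is $e^{Q(g)-Q_0}\vartheta^n\chi(g)$, where

$$\vartheta=\sum_{k\in\mathbb Z}e^{-\beta k^2/(4n)},\qquad\chi(g)=\prod_j\frac1\vartheta\sum_{|k|\le2n}e^{-\beta(k-S_j)^2/(4n)}.$$

Since $|S_j|<n$, we have $\chi\in[1/2,1]$. Accepting a draw from $\mu$ with probability $1/(2\chi)$ yields $\pi$, and $Z=e^{Q_0}\vartheta^{-n}Z_\mu E_\mu[1/\chi]$. So it suffices to treat $\mu$.

The total weight of $s$ is $e^{F_0(s)+R(s)}$, where

$$F_0(s)=\sum_{e=\{i,j\}}\log\big(2+2e^{m_n/2}\cosh(w_e+s_i+s_j)\big)-\frac n\beta|s|^2.$$

Here $R(s)$ is the left side in Lemma 6, with $p_e=(1+e^{m_n/2}\cosh(w_e+s_i+s_j))^{-1}$. Let $F_1(s)$ be the determinant term in that lemma, so that $|R-F_1|\le C_0$ for a constant $C_0$.

We check that $F=F_0+F_1$ satisfies Theorem 3 on $[-\beta,\beta]^n$. Clearly $|F|=O(n^2)$. For $i\ne j$, the derivative $\partial_i\partial_jF_0$ is the variance of $x_{\{i,j\}}$ under bounded fields. It therefore lies in $[c_0,1]$ for a constant $c_0>0$.

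For $F_1$, put $\epsilon=\beta/(2n)$ and $K=(I+\epsilon L)^{-1}$. Because $L$ is a weighted Laplacian, $K$ is nonnegative and doubly stochastic. For $a\ne a'$,

$$\Big(1+\epsilon\sum_{k\ne a}p_{ak}\Big)K_{aa'}=\epsilon\sum_{k\ne a}p_{ak}K_{ka'}\le\epsilon.$$

Thus $b_e^\top Kb_{e'}$ is $O(1/n)$ for disjoint dyads, and it is always at most 2 in absolute value. Differentiating the determinant gives

$$\partial_i\partial_jF_1=-\frac\epsilon2\,p''_{ij}\,b_{ij}^\top Kb_{ij}+\frac{\epsilon^2}{2}\sum_{e\ni i,\ e'\ni j}p'_ep'_{e'}\,(b_e^\top Kb_{e'})^2.$$

The derivatives $p'_e,p''_e$ are bounded, and only $O(n)$ of the pairs $e,e'$ in the sum intersect. Hence $\partial_i\partial_jF_1=O(1/n)$, and Theorem 3 applies with $c=c_0/2$ and $C=2$.

For fixed $s$, Lemma 3 gives spectral gap $\Omega(n^{-2})$ to dyad resampling for each law $\nu_\theta$ in the proof of Lemma 6. So we can draw $g$ given $s$, and we can estimate $R(s)$ by annealing.

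To sample from $\mu$, draw $s$ from $e^F/Z_F$, accept it with probability $e^{R(s)-F_1(s)-C_0}\ge e^{-2C_0}$, and then draw $g$. To count, use $Z_\mu=Z_F\,E[e^{R-F_1}]$, where the expectation is under $e^F/Z_F$. All acceptance probabilities and averaged quantities lie between positive constants. Running the subroutines to inverse-polynomial accuracy therefore gives total error $\varepsilon$ in polynomial time. ■

## 6 Convergence of large-step samplers

We return to the proposal of curing slow convergence with steps of order $n$. Below the threshold, much larger steps fail as well.

**THEOREM 4** *(Convergence lower bound). Let $\beta<-\lambda_c(m)$. There is $c>0$ such that, for every large even $n$, some utilities of the form (5) have the following property. Every Markov chain with stationary law $\pi$ that changes at most $cn^2$ links per step has mixing time at least $e^{cn^2}$.*

**Proof.** Split the players into two equal classes, with $p_e=0$ within classes and $p_e=1$ between them. Let $D(z)$ be the difference of the two class means of $z$. By Lemma 4, $U_1$ has a positive maximum, and it is attained in $[-\lambda,\lambda]$ because $A(r)\le|r|$. So $\Phi^*\ge(n^2/4)\max U_1$.

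Let $\zeta,\zeta'$ be independent uniform coordinates of $z$ from the two classes. Then $E(\zeta-\zeta')^2=\mathrm{Var}\,\zeta+\mathrm{Var}\,\zeta'+D^2$, and Lemma 4 gives

$$\frac{4\Phi(z)}{n^2}\le E\,U_1(\zeta-\zeta')-\frac{\mathrm{Var}\,\zeta+\mathrm{Var}\,\zeta'}{2\lambda}\le\max_r\Big[U_1(r)-\frac{r^2}{2\lambda}\Big]+\frac{D^2}{2\lambda}.$$

The last maximum is strictly below $\max U_1$. By Lemma 5, there are $\delta,c_1>0$ such that $\pi(|D|\le\delta)\le e^{-c_1n^2}$, with probability at least $0.95$ over $u$.

Let $Z_\pm$ be the contributions to $Z$ from networks with $\pm D\ge0$. Transposing both $g$ and $u$ preserves $Q$ and the law of $u$, and it changes the sign of $D$. So $\log Z_+$ and $\log Z_-$ have the same mean. Redrawing the utilities of one dyad changes each by $O(1)$, so each has variance $O(n^2)$. Hence they differ by $O(n)$ with probability at least $0.95$.

Fix a $u$ with both properties. The sets $\{D>\delta\}$ and $\{D<-\delta\}$ each have mass $e^{-O(n)}$, and one of them has mass at most $1/2$. One link changes $D$ by at most $2\lambda/n^2$. A chain that changes at most $\delta n^2/\lambda$ links per step can therefore leave either set only through $\{|D|\le\delta\}$. The bottleneck bound of Section 2.1 completes the proof. ■

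Three cases are not settled here: the critical value $\beta=-\lambda_c(m)$; asymmetric utilities with $\beta>0$; and the exact threshold for symmetric utilities when $m>\log4$. The algorithm of Section 5 also has a large polynomial running time, which we have not tried to reduce.
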